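\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\dist}{dist}
\newcommand{\topic}[1]{\smallskip\noindent$\star$ \underline{\emph{#1:}}}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2:}}}}

\begin{document}
\title{Deep ReLU networks with off-center weights --\\ injectivity capacity lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The injectivity capacity of a deep ReLU neural network (NN) is the smallest ratio of outputs to inputs at which the network is one-to-one. For iid standard normal weights, Stojnic computed upper bounds through depth four and observed that they level off, an effect he called \emph{expansion saturation}. We show that a vanishing shift of the weights can destroy this effect. Let the weights of a neuron with $m$ inputs be iid $N(-\mu/\sqrt m,1)$. If $\mu$ is a large constant, the capacity of $l$ layers grows at least linearly in $l$ \emph{for every choice of the hidden widths}, and linear growth is attainable. If the hidden layers are wide, the growth is linear for every $\mu>0$. For $\mu$ below an explicit threshold we determine its exact slope, which is a Lyapunov exponent divided by the cost of switching off one neuron and behaves like $9\mu^3/(\sqrt2\pi)$ as $\mu\to0$. For small $\mu$, constant width still suffices at every depth, so that widening the hidden layers of an injective architecture can make it non-injective.
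\end{abstract}

\noindent{\bf Index Terms: Injectivity; Deep ReLU networks; Expansion saturation; Lower bounds}.

\section{Introduction}

A ReLU layer discards its negative pre-activations, so it must expand the dimension to be injective. For standard normal weights the necessary factor is about $6.7$. Paying this factor in each layer would lead to widths exponential in the depth. Stojnic \cite{St} obtained the much smaller upper bounds $6.7004$, $8.267$, $9.49$ and $10.124$ for the (weak) capacity at depths one to four. He concluded that the required expansion saturates, and indicated that his results carry over to other weight statistics and activations.

We ask how far this conclusion can be taken. We keep the bias-free ReLU network and its iid Gaussian weights of variance one, and only move their mean by an amount that tends to zero with the dimension. Hidden vectors are nonnegative, so a negative mean acts as a threshold proportional to the signal. Nearby inputs then separate by a factor $e^\lambda>1$ per layer. After $l$ wide layers there are about $e^{\lambda ln}$ inputs in $\R^n$ with well separated images. Unless the next layer has order $ln$ neurons, one of these inputs switches all of them off.

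The main difficulty is to make this work for \emph{all} architectures, because a narrow layer can merge images and cap their number. For small shifts, narrow layers do restore saturation. For large shifts we prove that a layer narrow enough to cap the number of images is itself non-injective.

\section{Mathematical preliminaries, related work, and contributions}

Fix $\mu>0$. Let $m_0=n$ and $m_i=\lceil\alpha_in\rceil$, and let $W^{(i)}\in\R^{m_i\times m_{i-1}}$ be independent matrices of iid standard normals. Write $\one$ for the all-ones vector, $\mathbf e=\one/\|\one\|$, and $z_+=\max(z,0)$. The weights are
\[
A^{(i)}=W^{(i)}-\mu\,\one\mathbf e^T,\qquad\text{with iid entries } N(-\mu/\sqrt{m_{i-1}},\,1).
\]
The network $F_l$ is defined by $F_0(x)=x$ and
\begin{equation}\label{eq:net}
Z_i(x)=m_i^{-1/2}A^{(i)}F_{i-1}(x),\qquad F_i(x)=Z_i(x)_+ .
\end{equation}
The scalar factors do not affect injectivity, and $\mu=0$ gives the model of \cite{St}. When $F_i(x)\neq0$ we put $U_i(x)=F_i(x)/\|F_i(x)\|$. A neuron is \emph{active} if its output is positive.

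``With high probability'' (whp) refers to $n\to\infty$ with the depth and the $\alpha_i$ fixed. As in \cite{St}, $(\alpha_1,\dots,\alpha_l)$ is \emph{(injectively) admissible} if $F_l$ is injective whp. An infinite sequence is admissible if all its initial segments are. For admissible $(\alpha_1,\dots,\alpha_{l-1})$, the \textbf{\emph{injectivity capacity}} is
\[
\alpha^{(inj)}_\mu(\alpha_1,\dots,\alpha_{l-1})=\inf\{\alpha_l:\ (\alpha_1,\dots,\alpha_l)\text{ is admissible}\}.
\]
Constants $C,C_1,\dots$ may depend on $\mu$ and on previously fixed tolerances, but never on $n$, the depth, or the $\alpha_i$.

The bounds involve a few scalar quantities. Let $g,g_c$ be standard normals with correlation $c$, let $\Phi$ be their distribution function, and set
\[
\rho_t=\PP(g>t),\quad s_t^2=\E(g-t)_+^2,\quad \varphi_t(z)=\frac{(z-t)_+}{s_t},\quad R(t)=\E\varphi_t(g),\quad \chi_t=\frac{\rho_t}{s_t^2}.
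\]
For a unit vector $u$ we have $Au=Wu-\beta(u)\one$, where $\beta(u)=\mu\,\mathbf e^Tu\in[-\mu,\mu]$ is the \emph{threshold} of $u$. One layer typically turns threshold $t$ into threshold $\mu R(t)$. By Cauchy--Schwarz, $R'(t)=-(\rho_t-R(t)^2)/s_t<0$. Hence
\[
b=\mu R(b)
\]
has a unique solution $b\in(0,\mu)$, and $b\to\infty$ as $\mu\to\infty$. We write $\rho,s,\varphi,\chi$ for $\rho_b,s_b,\varphi_b,\chi_b$. Integration by parts gives $s^2=\rho-b\,\E(g-b)_+$, so $\chi>1$. The correlation map $\kappa(c)=\E\varphi(g)\varphi(g_c)$ satisfies
\begin{equation}\label{eq:kappa}
\kappa'(c)=\frac{\PP(g>b,\ g_c>b)}{s^2},\qquad \kappa''(c)=\frac{e^{-b^2/(1+c)}}{2\pi s^2\sqrt{1-c^2}} .
\end{equation}
It is increasing and strictly convex, with $\kappa(0)>0$, $\kappa(1)=1$ and $\kappa'(1)=\chi$. It therefore has a unique fixed point $q\in(0,1)$, with $\kappa(c)>c$ on $[0,q)$ and $\kappa(c)<c$ on $(q,1)$. Finally, set
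\begin{equation}\label{eq:slope}
\lambda=\tfrac12\log\chi,\qquad G(c)=-\E\log\Phi\Big(\frac{b-\sqrt c\,g}{\sqrt{1-c}}\Big),\qquad \Gamma=\frac{\lambda}{G(q)},\qquad \mu_1=\frac1{\sup_{t\ge0}|R'(t)|}.
\end{equation}
The function $G$ is positive and continuous on $[0,1)$. We have $\mu_1>0$ because $\rho_t/s_t\to0$ as $t\to\infty$. Numerically $\mu_1\approx3.7$, a value that the proofs do not use.

\subsection{Related prior work}

\topic{One layer} The Gaussian threshold was bounded in \cite{Pu}, and the value $\approx6.698$ was predicted in \cite{Ma} and closely matched in \cite{St1}. Xie \cite{Xi} proved that the threshold is sharp and is given by the predicted variational formula.

\topic{Deep networks} Besides \cite{St}, Paleka \cite{Pa} proved injectivity for networks that expand once and then keep a constant width. Cocola \cite{Co} obtained recovery guarantees without layerwise expansion. Matzberger and Prochno \cite{MP} determined how depth amplifies noise in the recovery of the input. These works use centered weights, and their width conditions for injectivity are sufficient ones. We know of no earlier capacity lower bound for iid Gaussian weights that grows with the depth.

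\topic{Order and chaos} The quantities $\kappa,\chi,q$ come from the mean field theory of signal propagation \cite{Po,Sc}, where $\chi>1$ is called the chaotic phase. Chaos in ReLU networks with anti-correlated weights was found in \cite{SS}, and thresholded ReLUs are studied in \cite{Pr}. That theory follows finitely many inputs through infinitely wide layers. Here we must follow exponentially many inputs through layers of proportional width.

\topic{Tools} The use of a negative power of the distance as a Lyapunov function for two trajectories comes from the theory of stochastic flows \cite{BS,BBP}. We use it with an exponent proportional to $n$. The principle that a large separated set meets an intersection of random half-spaces is familiar from Talagrand's work on perceptrons \cite{Ta}. The Gaussian comparisons are those of Slepian \cite{Sl} and Gordon \cite{Go}. The sufficient condition of $2n$ active neurons is from \cite{St}.

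\subsection{Our contributions}

\begin{itemize}
\item For large $\mu$, \emph{no architecture saturates}. Every admissible sequence has $\liminf_l\alpha_l/l\ge\lambda/G(1/2)$ (Theorem \ref{thm:all}). Linear growth is the exact order (Theorem \ref{thm:linear}).
\item With wide hidden layers the capacity is at least $(\Gamma-o(1))l$ for every $\mu>0$ (Theorem \ref{thm:wide}). It \emph{equals} $(\Gamma+o(1))l$ for $0<\mu<\mu_1$ (Theorem \ref{thm:exact}).
\item The first statement fails for small $\mu$, where a constant sequence is admissible (Theorem \ref{thm:small}). Admissibility is therefore not monotone in the hidden widths.
\item The weak and strong capacities of \cite{St} are computed by requiring $n$ and $2n$ active neurons, respectively, at every nonzero input. Our lower bounds produce an input with fewer than $n$ active neurons, and our upper bounds verify the $2n$ condition. All results thus hold for these two notions as well.
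\end{itemize}

\begin{table}[h]
\centering
\caption{Injectivity capacity of $l$ layers as $l\to\infty$}\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{||l||c|c||}\hline\hline
Hidden layers & small $\mu>0$ & large $\mu$\\ \hline\hline
Best possible widths & $O(1)$ & $\Theta(l)$\\ \hline
Wide ($\min_{i<l}\alpha_i\gg l$) & $(\Gamma+o(1))\,l$ & $\Theta(l)$\\ \hline\hline
\end{tabular}
\end{table}

\section{1-layer ReLU NN}

In this section $A=W-\mu\one\mathbf e^T$ has $m$ rows and any number of columns.

\subsection{Two inputs}

For $t,t'\in[-\mu,\mu]$ and $\theta\in[0,2]$ put
\[
f_{t,t'}(\theta)=\tfrac12\E\big(\varphi_t(g)-\varphi_{t'}(g_{1-\theta})\big)^2,\qquad f(\theta)=f_{b,b}(\theta)=1-\kappa(1-\theta).
\]
These functions satisfy
\begin{gather}
f_{t,t}(\theta)\le\chi_t\theta,\qquad |f_{t,t}(\theta)-f(\theta)|\le C|t-b|\,\theta,\label{eq:k1}\\
\Big|\sqrt{f_{t,t'}(\theta)}-\sqrt{f_{t,t}(\theta)}\Big|\le C|t-t'|,\label{eq:k2}\\
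f_{t,t'}(\theta)\ge\min\{f_{t,t}(\theta),f_{t',t'}(\theta)\}\qquad\text{for }\theta\le1.\label{eq:k3}
\end{gather}
Indeed, (\ref{eq:k1}) follows by integrating $f_{t,t}'(\theta)=\PP(g>t,g_{1-\theta}>t)/s_t^2$, and (\ref{eq:k2}) is the triangle inequality in $L^2$. For (\ref{eq:k3}), two standard normals with nonnegative correlation are conditionally iid given a common component. Conditioning on it and applying Cauchy--Schwarz gives $(1-f_{t,t'})^2\le(1-f_{t,t})(1-f_{t',t'})$.

\begin{lemma}\label{lem:two}
For every $\epsilon>0$ there is $a>0$ with the following property. Let $u,v$ be unit vectors with thresholds $t,t'$, and put $d=\|u-v\|$ and $\theta=1-u^Tv=d^2/2$. With probability at least $1-14e^{-am}$, the vectors $(Au)_+,(Av)_+$ are nonzero, and their normalizations $u',v'$ and $\theta'=1-u'^Tv'$ satisfy
\[
|\beta(u')-\mu R(t)|\le\epsilon,\qquad |\beta(u')-\beta(v')|\le\mu|R(t)-R(t')|+\epsilon d,\qquad |\theta'-f_{t,t'}(\theta)|\le\epsilon\theta .
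\]
\end{lemma}

\begin{proof}
Let $X_j=\varphi_t((Wu)_j)$ and $Y_j=\varphi_{t'}((Wv)_j)$. Since $|t-t'|\le\mu d$, the variables $X_j$, $Y_j$ and $(X_j-Y_j)/d$ have subgaussian norm at most $C$. Thus the seven variables
\[
X_j,\quad Y_j,\quad X_j^2,\quad Y_j^2,\quad (X_j-Y_j)/d,\quad (X_j^2-Y_j^2)/d,\quad (X_j-Y_j)^2/d^2
\]
have bounded subexponential norms (omit the last three if $d=0$). By Bernstein's inequality, their averages over $j$ are all within $\delta$ of their means with probability at least $1-14e^{-a(\delta)m}$.

Let $\bar X,\bar Y$ be the first two averages and $N_X^2,N_Y^2$ the next two. Then $N_X,N_Y=1+O(\delta)$ and $N_X-N_Y=O(\delta d)$. Also $R(t)-R(t')=O(d)$ and $f_{t,t'}(\theta)=O(d^2)$. For small $\delta$ the claims follow from the identities
\[
\beta(u')=\mu\bar X/N_X,\qquad \beta(v')=\mu\bar Y/N_Y,\qquad \tfrac1m\|X-Y\|^2=(N_X-N_Y)^2+2N_XN_Y\theta'.\qedhere
\]
\end{proof}

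\subsection{Exponentially many inputs}

For $z\in\R^m$ let $H(z)=\frac1m\sum_j\min(1,(z_j)_+)$. This function is $m^{-1/2}$-Lipschitz. If $H(z)\ge\eta$, then $z$ has at least $\eta m$ positive coordinates and $\|z_+\|\ge\eta\sqrt m$. The next lemma identifies $G(c)$ as the cost of switching off one neuron.

\begin{lemma}\label{lem:last}
Let $c\in(0,1)$ and $\epsilon>0$, and let $\eta>0$ be small enough. Let $T$ be a finite set of unit vectors with thresholds in $[b-\eta,b+\eta]$. The following hold with probability tending to one as $m\to\infty$, uniformly in $T$.

(a) If $u^Tv\le c$ for all distinct $u,v\in T$ and $\log|T|\ge(G(c)+\epsilon)m$, then $(Au)_+=0$ for some $u\in T$.

(b) If $u^Tv\ge c$ for all $u,v\in T$ and $\log|T|\le(G(c)-\epsilon)m$, then $H(Au)\ge3\eta$ for all $u\in T$.
\end{lemma}

\begin{proof}
Let $\cD\subset\R^m$ be open and stable under increasing coordinates. Then $\PP(Wu\in\cD\text{ for all }u\in T)$ does not decrease when the off-diagonal entries of the Gram matrix of $T$ increase. This is Slepian's argument: approximate $1_{\cD}$ by smooth coordinatewise nondecreasing functions $\zeta\ge0$. Along the linear interpolation of the Gram matrices, the derivative of $\E\prod_u\zeta(z_u)$ is a nonnegative combination of the terms $\E\,\partial_j\zeta(z_u)\partial_j\zeta(z_v)\prod_{w\ne u,v}\zeta(z_w)$ with $u\ne v$, each of which is nonnegative.

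In both parts we may therefore replace $Wu$ by $\sqrt c\,\g+\sqrt{1-c}\,\g^{(u)}$, where all these vectors are independent and standard normal. Condition on $\g$.

(a) Take $\cD=\{z:\max_jz_j>b-\eta\}$. The vectors miss $\cD$ independently, each with probability
\[
\prod_j\Phi\Big(\frac{b-\eta-\sqrt c\,\g_j}{\sqrt{1-c}}\Big).
\]
For small $\eta$, the law of large numbers shows that this exceeds $e^{-(G(c)+\epsilon/2)m}$ with probability tending to one. So some vector misses $\cD$, and $Wu\notin\cD$ implies $Au\le0$.

(b) Take $\cD=\{z:H(z-b\one)>4\eta\}$. For any $K>0$, Markov's inequality bounds the probability that one vector misses $\cD$ by
\[
e^{4K\eta m}\prod_j\E_g\exp\Big(-K\min\big(1,(\sqrt c\,\g_j+\sqrt{1-c}\,g-b)_+\big)\Big).
\]
By the law of large numbers the product is $e^{-(G_K+o(1))m}$ in probability, where $G_K\uparrow G(c)$ as $K\to\infty$ by monotone convergence. Choose $K$ and then $\eta$ so that $G_K-4K\eta>G(c)-\epsilon$, and take a union bound over $T$. Finally, $H(Au)\ge H(Wu-b\one)-\eta$.
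\end{proof}

\section{Multi-layer ReLU NN}

\subsection{Lower-bounding the capacity via pairs of trajectories}

To apply Lemma \ref{lem:last}(a) in layer $k+1$, we need many inputs whose images in layer $k$ are separated. We construct them in four steps, for a fixed architecture $\alpha_1,\dots,\alpha_k$.

\step{1}{Choosing the inputs} Fix an orthonormal basis of $\mathbf e^\perp\subset\R^n$. Let $\xi$ be uniform on the unit vectors of $\mathbf e^\perp$ with nonnegative coordinates in this basis, and put
\begin{equation}\label{eq:input}
x=R(b)\,\mathbf e+\sqrt{1-R(b)^2}\;\xi .
\end{equation}
Then $\beta(x)=b$, and any two such inputs have nonnegative inner product.

For each $i\le k$, the empirical law of the coordinates of $A^{(i)}U_{i-1}(x)$ tends in probability to $N(-b,1)$ in the Wasserstein distance of order $4$. This follows by induction. Given $U_{i-1}(x)$, the coordinates are iid $N(-\beta(U_{i-1}(x)),1)$. Moreover, $\beta(U_i(x))$ is a function of their empirical law that is continuous at $N(-b,1)$, where its value is $\mu R(b)=b$. As $k$ is fixed, the fixed point $b$ need not be stable.

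Choose $\delta_n\to0$ so that these $k$ Wasserstein distances are whp at most $\delta_n$. Call $x$ \emph{regular through layer $i$} if the first $i$ of them are. In that case $z=A^{(i)}U_{i-1}(x)$ and $u=U_i(x)$ satisfy, uniformly and for each fixed $\delta\ge0$,
\begin{equation}\label{eq:reg}
\beta(u)\to b,\qquad \frac{\|z_+\|^2}{m_i}\to s^2,\qquad m_i\|u\|_4^4\to\E\varphi(g)^4,\qquad \frac{\#\{j:z_j>\delta\}}{m_i}\to\rho_{b+\delta}.
\end{equation}

Let $x,x'$ be independent copies of (\ref{eq:input}), independent of the weights. Let $\cE_i$ be the event that both are regular through layer $i$, with $\cE_0$ the sure event. On $\cE_i$ put
\[
\theta_i=1-U_i(x)^TU_i(x')\in[0,1].
\]
Let $\cF_i$ be generated by $x,x'$ and the first $i$ matrices. Lemma \ref{lem:two}, (\ref{eq:k1}), (\ref{eq:k3}) and (\ref{eq:reg}) give the following drift estimate. For every $\epsilon>0$ there is $a>0$ such that, on $\cE_{i-1}$ and for large $n$,
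\begin{equation}\label{eq:drift}
\PP\big(\cE_i,\ \theta_i<f(\theta_{i-1})-\epsilon\theta_{i-1}\ \big|\ \cF_{i-1}\big)\le e^{-am_i}.
\end{equation}

\step{2}{Controlling sudden contractions} We also need to know what happens when the drift fails. If $Y\in[0,\infty]$ satisfies $\PP(Y\le r)\le(Cr)^\nu$ for all $r>0$, then integration gives
\begin{equation}\label{eq:neg}
\E Y^{-p}\le C^p\,\frac{\nu}{\nu-p}\qquad(0<p<\nu).
\end{equation}
The volume of a spherical cap gives $\PP(\sqrt{\theta_0}\le r)\le(Cr)^{n-2}$. So, for fixed $\gamma\in(0,1)$, $p=\gamma n$ and large $n$,
\begin{equation}\label{eq:start}
\E\,\theta_0^{-p/2}\le C^p .
\end{equation}

\begin{lemma}\label{lem:ball}
For each $\gamma\in(0,1)$ there is $C$ such that, on $\cE_{i-1}$ and for large $n$,
\[
\E\big[(\theta_{i-1}/\theta_i)^{p/2}1_{\cE_i}\ \big|\ \cF_{i-1}\big]\le C^p\qquad\text{for all }1\le p\le\gamma\rho m_i .
\]
In particular, by induction, $\theta_i>0$ almost surely on $\cE_i$.
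\end{lemma}

\begin{proof}
Write $m=m_i$ and $\theta=\theta_{i-1}$, and let $z=A^{(i)}U_{i-1}(x)$ and $z'=A^{(i)}U_{i-1}(x')$. Condition on $\cF_{i-1}$ and on a value of $z$ that keeps $x$ regular. The coordinates of $z'$ are then independent Gaussians of variance $\theta(2-\theta)\ge\theta$.

Fix $\gamma'\in(\gamma,1)$ and $\delta>0$ with $\rho_{b+\delta}>\gamma'\rho+\delta$, and let $\nu=\lfloor\gamma'\rho m\rfloor$. By (\ref{eq:reg}), the set $J=\{j:z_j>\delta\}$ has at least $\nu+1+\delta m$ elements. Suppose that $\cE_i$ holds and $\theta_i\le r^2\theta$. By (\ref{eq:reg}) and $s^2<1/2$, we have $\tau=\|z'_+\|/\|z_+\|\ge1/2$ and
\[
\|z'_+-\tau z_+\|^2=2\theta_i\|z'_+\|^2\le2r^2\theta m .
\]
Each $j\in J$ with $z'_j\le0$ contributes at least $\delta^2/4$ to the left side. For $r\le r_0=(\delta^3/8)^{1/2}$ there are at most $\delta m$ such indices. Hence, for some $J'\subset J$ of size $\nu+1$, the vector $z'_{J'}$ lies within distance $r\sqrt{2\theta m}$ of the line spanned by $z_{J'}$.

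For fixed $J'$, the projection of $z'_{J'}$ orthogonal to this line is $\nu$-dimensional and has density at most $(2\pi\theta)^{-\nu/2}$. The unit ball of $\R^\nu$ has volume at most $(2\pi e/\nu)^{\nu/2}$. Summing over $J'$, the conditional probability of $\cE_i\cap\{\theta_i\le r^2\theta\}$ is at most
\[
2^m(2er^2m/\nu)^{\nu/2}\le(Cr)^\nu .
\]
Taking $C\ge1/r_0$ makes this valid for all $r$. Apply (\ref{eq:neg}) with $Y=\sqrt{\theta_i/\theta}$ on $\cE_i$ and $Y=\infty$ elsewhere.
\end{proof}

\step{3}{Keeping separated pairs apart} Let $c\in(q,1)$. Call $I>0$ a \emph{return rate} for $c$ if, for every architecture and layer and for all large $n$,
\begin{equation}\label{eq:return}
\PP\big(\cE_i,\ \theta_i<1-c\ \big|\ \cF_{i-1}\big)\le e^{-Im_i}\qquad\text{on }\cE_{i-1}\cap\{\theta_{i-1}\ge1-c\}.
\end{equation}
For large $\mu$, merging two separated regular trajectories costs more than switching off the whole layer. This is the second assertion below.

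\begin{lemma}\label{lem:return}
Every $c\in(q,1)$ has a return rate. There is $\mu_0$ such that for $\mu\ge\mu_0$ we have $q<1/2$, and $6G(1/2)$ is a return rate for $c=1/2$.
\end{lemma}

\begin{proof}
The first claim follows from (\ref{eq:drift}) with small $\epsilon$, since $f$ is increasing and $f(1-c)>1-c$.

Now let $\mu$, and hence $b$, be large. Put $\bar\rho=\rho_{1.1b}$, so that $\bar\rho/\rho\to0$ as $b\to\infty$. Consider two standard normals with correlation in $[0,1/2]$. Their sum has variance at most $3$, and $2/\sqrt3>1.1$. So the probability that both exceed thresholds sufficiently close to $b$ is at most $\bar\rho$. Also $\E(g-b)_+^j\sim j!\,\rho/b^j$ as $b\to\infty$, so $\E\varphi(g)^4<7/\rho$. H\"older's inequality gives $\kappa(1/2)\le(7\bar\rho/\rho)^{1/2}<1/2$, and therefore $q<1/2$.

Suppose $\theta_{i-1}\ge1/2$. The number $Q$ of neurons in layer $i$ that are active for both inputs is conditionally binomial, with mean at most $\bar\rho m_i$. On $\cE_i$, H\"older's inequality and (\ref{eq:reg}) give $1-\theta_i\le(7Q/(\rho m_i))^{1/2}$. Thus $\theta_i<1/2$ forces $Q\ge\rho m_i/28$. For large $b$, this has probability at most
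\[
(28e\bar\rho/\rho)^{\rho m_i/28}\le e^{-18\rho m_i}.
\]

It remains to check that $G(1/2)=-\E\log\Phi(\sqrt2b-g)\le3\rho$. On $\{g\le\sqrt2b\}$ we use $-\log\Phi\le2(1-\Phi)$ and $\E[1-\Phi(\sqrt2b-g)]=\rho$. On the complement the integrand is $O(1+g^2)$, which contributes $O(be^{-b^2})=o(\rho)$.
\end{proof}

\step{4}{Switching off a layer} We now combine the three estimates.

\begin{lemma}\label{lem:main}
Fix $c\in(q,1)$, a return rate $I$ for $c$, and $\lambda_-\in(0,\lambda)$. There is $\alpha_*$, and for every $\gamma\in(0,1)$ there is $B>0$, such that the following holds. Let $0\le i_0\le k$. Suppose $\alpha_i\ge1/\rho$ for $1\le i\le k$ and $\alpha_i\ge\gamma\alpha_*$ for $i_0<i\le k$. Put
\begin{equation}\label{eq:S}
S_k=\min\Big\{\gamma\lambda_-(k-i_0)-B(i_0+1),\ \ \min_{i_0<j\le k}\big[\gamma\lambda_-(k-j)+I\alpha_j/3\big]\Big\}.
\end{equation}
If $G(c)\alpha_{k+1}<S_k$, then whp $F_{k+1}(x)=0$ for some $x\ne0$.
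\end{lemma}

\begin{proof}
We have $f'(0)=e^{2\lambda}$ and $f(\theta)>\theta$ on $(0,1-c]$. So there are $\epsilon,\delta>0$ and $\theta_*\in(0,1-c)$ such that $\tilde f(\theta)=f(\theta)-\epsilon\theta$ satisfies
\[
\tilde f(\theta)\ge e^{2\lambda_-}\theta\ \text{ on }(0,\theta_*],\qquad \tilde f(\theta)\ge\theta+\delta\ \text{ on }[\theta_*,1-c].
\]
With $L=\lambda_-/\delta$, define the nonincreasing function
\[
\psi(\theta)=\theta^{-1/2}e^{L(1-\theta)}1_{\{\theta<1-c\}} .
\]
It satisfies $\psi(\theta)\le e^L\theta^{-1/2}$ everywhere. For $\theta<1-c$ it satisfies $\psi(\theta)\ge\theta^{-1/2}\ge1$ and $\psi(\tilde f(\theta))\le e^{-\lambda_-}\psi(\theta)$.

Let $p=\gamma n$ and $V_i=\psi(\theta_i)^p1_{\cE_i}$. Since $p\le\gamma\rho m_i$, we can apply (\ref{eq:start}) and then Lemma \ref{lem:ball} in the first $i_0$ layers. For a suitable $B$ this gives
\[
\E V_{i_0}\le e^{B(i_0+1)n}.
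\]

Now let $i>i_0$, so that $m_i\ge\alpha_*p$. If $\alpha_*\ge4/\rho$, then $2p\le\rho m_i/2$. Cauchy--Schwarz and Lemma \ref{lem:ball}, used with the parameter $1/2$, give for every event $\mathcal B$
\begin{equation}\label{eq:cs}
\E[V_i1_{\mathcal B}\mid\cF_{i-1}]\le C_0^p\,\theta_{i-1}^{-p/2}\,\PP(\cE_i\cap\mathcal B\mid\cF_{i-1})^{1/2}\qquad\text{on }\cE_{i-1},
\end{equation}
where $C_0$ does not depend on $\gamma$. If $\theta_{i-1}<1-c$, apply (\ref{eq:cs}) to the event in (\ref{eq:drift}). Off that event $V_i\le e^{-\lambda_-p}V_{i-1}$, so
\[
\E[V_i\mid\cF_{i-1}]\le\big(e^{-\lambda_-p}+C_0^pe^{-am_i/2}\big)V_{i-1}.
\]
If $\theta_{i-1}\ge1-c$, apply (\ref{eq:cs}) to the event in (\ref{eq:return}). Off that event $V_i=0$, so
\[
\E[V_i\mid\cF_{i-1}]\le C_0^p(1-c)^{-p/2}e^{-Im_i/2}.
\]
For $\alpha_*$ large enough, independently of $\gamma$, we obtain
\[
\E V_i\le2e^{-\lambda_-p}\,\E V_{i-1}+e^{-Im_i/3}.
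\]
Iterating this inequality gives
\begin{equation}\label{eq:pair}
\PP(\cE_k,\ \theta_k<1-c)\le\E V_k\le(k+1)2^ke^{-S_kn}.
\end{equation}

Choose $S$ with $G(c)\alpha_{k+1}<S<S_k$, and sample $N=\lceil e^{Sn}\rceil$ independent inputs from (\ref{eq:input}). Delete those that are not regular through layer $k$. Then delete both members of every remaining pair with $\theta_k<1-c$. By (\ref{eq:pair}), the expected number of deletions is at most $o(N)+(k+1)2^kN^2e^{-S_kn}=o(N)$. So whp at least $N/2$ inputs remain. Their images under $U_k$ have thresholds $b+o(1)$ and pairwise inner products at most $c$, and they are independent of $A^{(k+1)}$. Lemma \ref{lem:last}(a) completes the proof.
\end{proof}

\subsection{Arbitrary hidden layers}

\begin{theorem}\label{thm:all}
Let $\mu\ge\mu_0$. There is $\sigma_\mu>0$ such that every admissible $(\alpha_1,\dots,\alpha_l)$ has $\alpha_l\ge\sigma_\mu l$. Moreover, every infinite admissible sequence satisfies
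\[
\liminf_{l\to\infty}\frac{\alpha_l}{l}\ \ge\ \frac{\lambda}{G(1/2)} .
\]
\end{theorem}

\begin{proof}
Admissibility forces $\alpha_i\ge1/\rho$ for all $i$. Otherwise, by (\ref{eq:reg}), a regular input has fewer than $n$ active neurons in layer $i$. Almost surely none of its pre-activations vanishes, so near that input $F_i$ is linear of rank less than $n$.

Use Lemma \ref{lem:main} with $c=1/2$, $G=G(1/2)$ and $I=6G$. Suppose that $\gamma$ and $i_0$ satisfy
\begin{equation}\label{eq:big}
\alpha_i\ge\gamma\max(\alpha_*,\lambda/G)\qquad\text{for all }i>i_0,
\end{equation}
and put $\ell_k=\gamma\lambda_-(k-i_0)-B(i_0+1)$. We claim that $G\alpha_{k+1}\ge\ell_k$ for all $k\ge i_0$ for which $\alpha_{k+1}$ is defined. This is trivial for $k=i_0$. If it holds for all indices below $k$, then for $i_0<j\le k$
\[
I\alpha_j/3=G\alpha_j+G\alpha_j\ge\ell_{j-1}+\gamma\lambda\ge\ell_j .
\]
Each term of the inner minimum in (\ref{eq:S}) is therefore at least $\ell_k$, and $S_k=\ell_k$. Since $F_{k+1}(0)=0$, admissibility and Lemma \ref{lem:main} give $G\alpha_{k+1}\ge\ell_k$.

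We apply the claim twice. Since $\alpha_i\ge1/\rho$, condition (\ref{eq:big}) holds with $i_0=0$ and a small $\gamma$ that does not depend on the sequence. Together with $\alpha_l\ge1/\rho$, this gives $\alpha_l\ge\sigma_\mu l$. In particular, an infinite admissible sequence tends to infinity. For such a sequence, (\ref{eq:big}) then holds for every $\gamma<1$ once $i_0$ is large. Thus $\liminf_l\alpha_l/l\ge\gamma\lambda_-/G$. Let $\gamma\uparrow1$ and $\lambda_-\uparrow\lambda$.
\end{proof}

\subsection{Wide hidden layers}

\begin{theorem}\label{thm:wide}
For all $\mu>0$ and $\epsilon>0$ there are $C,l_0$ such that the following holds. If $l\ge l_0$, $\alpha_1,\dots,\alpha_{l-1}\ge Cl$ and $\alpha_l\le(\Gamma-\epsilon)l$, then whp $F_l(x)=0$ for some $x\ne0$.
\end{theorem}

\begin{proof}
Choose $c>q$, $\gamma<1$ and $\lambda_-<\lambda$ with $\gamma\lambda_-/G(c)>\Gamma-\epsilon$, and let $I$ be a return rate for $c$. Take $C=\max(3\lambda/I,\alpha_*,1/\rho)$. Lemma \ref{lem:main} applies with $i_0=0$ and $k=l-1$, and $S_{l-1}=\gamma\lambda_-(l-1)-B$. This exceeds $G(c)\alpha_l$ for large $l$.
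\end{proof}

\section{Tightness of the lower bounds}

We first recall the strong injectivity criterion of \cite{St}, with a short proof, and then reduce the sphere to a finite set.

\begin{lemma}\label{lem:crit}
Almost surely the following holds. If every $x\ne0$ has at least $2n$ active neurons in each of the layers $1,\dots,l$, then $F_l$ is injective.
\end{lemma}

\begin{proof}
The map $F_{i-1}$ has finitely many linear pieces. So all differences $F_{i-1}(x)-F_{i-1}(x')$ lie in finitely many subspaces of dimension at most $2n$, which are independent of $A^{(i)}$. Almost surely every choice of $2n$ rows of $A^{(i)}$ is injective on each of these subspaces. If $F_i(x)=F_i(x')$ and $x\ne0$, the active rows annihilate $F_{i-1}(x)-F_{i-1}(x')$, which must then vanish. Descend from $i=l$ to $i=1$.
\end{proof}

\begin{lemma}\label{lem:net}
For $\eta\in(0,1)$ there is $C_1$ with the following property. If $m_1,\dots,m_i\ge2n$, there is a deterministic set $\cN_i$ of at most $e^{C_1in}$ unit vectors such that, whp, every unit $x$ has some $x^*\in\cN_i$ with $\|Z_i(x)-Z_i(x^*)\|\le\eta^i$.
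\end{lemma}

\begin{proof}
A standard normal $\g\in\R^m$ with $m\ge2n$ has $\E\|\g\|^{2n}\le(2m)^n$. Conditioning layer by layer, the $L^{2n}$ norm of $\|Z_i(x)-Z_i(x')\|$ is at most $(2+\mu)^i\|x-x'\|$.

Take $2^{-j}$-nets $\mathcal M_j$ of the sphere with $|\mathcal M_j|\le(3\cdot2^j)^n$, and link each point of $\mathcal M_{j+1}$ to a nearest point of $\mathcal M_j$. The largest increment of $Z_i$ over these links has $L^{2n}$ norm at most $\sqrt6\,(2+\mu)^i2^{-j/2}$. For some $j_0\le Ci$, the sum of these norms over $j\ge j_0$ is at most $\eta^i/2$. By Markov's inequality, the largest increments sum to at most $\eta^i$ with probability at least $1-4^{-n}$. Since $Z_i$ is continuous and $\bigcup_{j\ge j_0}\mathcal M_j$ is dense, $\cN_i=\mathcal M_{j_0}$ works.
\end{proof}

\subsection{Linear growth suffices}

\begin{theorem}\label{thm:linear}
For every $\mu>0$ there are $C_\mu$ and $\eta_0\in(0,1)$ such that every sequence with $\alpha_i\ge C_\mu i$ for all $i$ is admissible. Moreover, for each $i$, whp every unit $x$ has at least $2n$ active neurons in layer $i$ and satisfies $\|F_i(x)\|\ge\eta_0^i$.
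\end{theorem}

\begin{proof}
Let $3\eta_0=\E\min(1,(g-\mu)_+)$. For a fixed unit $u$, Hoeffding's inequality gives $\PP(H(A^{(i)}u)<2\eta_0)\le e^{-2\eta_0^2m_i}$. Use Lemma \ref{lem:net} with $\eta=\eta_0$, and let $C_\mu=\max(C_1/\eta_0^2,2/\eta_0)$.

Assume the norm bound in layer $i-1$; it is trivial for $i=1$. By a union bound, whp $H(A^{(i)}U_{i-1}(x^*))\ge2\eta_0$ for all $x^*\in\cN_i$. For a unit $x$ with net point $x^*$, the vector
\begin{equation}\label{eq:z}
z=\sqrt{m_i}\,Z_i(x)/\|F_{i-1}(x^*)\|
\end{equation}
lies within $\eta_0\sqrt{m_i}$ of $A^{(i)}U_{i-1}(x^*)$, so $H(z)\ge\eta_0$. Hence $x$ has at least $\eta_0m_i\ge2n$ active neurons, and $\|F_i(x)\|\ge\eta_0\|F_{i-1}(x^*)\|\ge\eta_0^i$. Lemma \ref{lem:crit} gives admissibility.
\end{proof}

\subsection{The exact slope}

\begin{theorem}\label{thm:exact}
For $0<\mu<\mu_1$ and $\epsilon>0$ there are $C,l_0$ such that the following holds. If $l\ge l_0$ and $\alpha_1,\dots,\alpha_{l-1}\ge Cl$, then $F_l$ is whp injective for $\alpha_l\ge(\Gamma+\epsilon)l$ and whp non-injective for $\alpha_l\le(\Gamma-\epsilon)l$. In particular,
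\[
\big|\alpha_\mu^{(inj)}(\alpha_1,\dots,\alpha_{l-1})-\Gamma l\big|\le\epsilon l .
\]
As $\mu\downarrow0$, the slope satisfies $\Gamma\sim9\mu^3/(\sqrt2\,\pi)$.
\end{theorem}

\begin{proof}
Non-injectivity is Theorem \ref{thm:wide}, so let $\alpha_l\ge(\Gamma+\epsilon)l$. Choose $\lambda_+>\lambda$, $c\in(0,q)$ and $\epsilon_1>0$ with
\begin{equation}\label{eq:choice}
\lambda_+<(\Gamma+\epsilon)(G(c)-\epsilon_1).
\end{equation}
Take $\eta\le\eta_0$ as in Lemma \ref{lem:last} for $(c,\epsilon_1)$, and $\cN=\cN_l$ as in Lemma \ref{lem:net} for this $\eta$. Let $\delta>0$ be small, let $a$ be the constant of Lemma \ref{lem:two} for tolerance $\delta$, and take $C\ge\max(3C_1/a,C_\mu)$. By a union bound, whp the conclusions of Lemma \ref{lem:two} hold for all ordered pairs from $\cN$ in all of the first $l-1$ layers.

\emph{The hidden layers.} Follow one such pair. Let $t_i,t_i'$ be the thresholds of its images under $U_i$, let $c_i$ be their inner product and $d_i$ their distance, and put $\Delta_i=|t_i-t_i'|\le\mu d_i$. For $i\ge1$ the images are nonnegative, so $t_i,t_i',c_i\ge0$. With $\omega=\mu/\mu_1<1$ we get, for $i\ge1$,
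\[
|t_{i+1}-b|\le\omega|t_i-b|+\delta,\qquad \Delta_{i+1}\le\omega\Delta_i+\delta d_i .
\]
Thus both thresholds are within $2\delta/(1-\omega)\le\eta$ of $b$ from some layer $i_1=i_1(\delta)$ on. From then on, (\ref{eq:k1}) and (\ref{eq:k2}) give $c_{i+1}\ge\kappa(c_i)-O(\delta)$. The map $\kappa$ is increasing, and $\kappa(r)-r$ has a positive minimum on $[0,c]$. So $c_{l-1}\ge c$ if $\delta$ is small and $l$ is large.

The same two estimates give, in every hidden layer,
\[
d_{i+1}\le(\sqrt{\chi_{t_i}}+\sqrt\delta)\,d_i+C_2\Delta_i ,
\]
where $C_2$ depends only on $\mu$. Put $K=C_2/(1-\omega)$ and $D_i=d_i+K\Delta_i$. For $i\ge i_1$ and small $\delta$,
\[
D_{i+1}\le(\sqrt{\chi_{t_i}}+\sqrt\delta+K\delta)\,d_i+K\Delta_i\le e^{\lambda_+}D_i .
\]
The first $i_1$ layers enlarge $d_i$ by a bounded factor, and $d_i\le D_i\le(1+K\mu)d_i$. Hence $U_{l-1}$ is $C_3e^{\lambda_+l}$-Lipschitz on $\cN$.

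\emph{The last layer.} Since $m_l\ge\Gamma ln$, the Gaussian tail bound and a union bound show that whp
\[
\|A^{(l)}(u-v)\|\le C_4\sqrt{m_l}\,\|u-v\|\qquad\text{for all }u,v\in U_{l-1}(\cN).
\]
Let $\cN'$ be a maximal $r$-separated subset of $\cN$, with $r=\eta e^{-\lambda_+l}/(C_3C_4)$. By (\ref{eq:choice}), for large $l$,
\[
\log|\cN'|\le n\log(3/r)\le(G(c)-\epsilon_1)m_l .
\]
Lemma \ref{lem:last}(b) gives $H(A^{(l)}U_{l-1}(\cdot))\ge3\eta$ on $\cN'$. By the choice of $r$, this quantity is at least $2\eta$ on $\cN$. For an arbitrary unit $x$, Theorem \ref{thm:linear} gives $\|F_{l-1}(x^*)\|\ge\eta^{l-1}$, so the vector (\ref{eq:z}) with $i=l$ has $H(z)\ge\eta$. Thus $x$ has at least $\eta m_l\ge2n$ active neurons in layer $l$. Theorem \ref{thm:linear} covers the earlier layers, and Lemma \ref{lem:crit} gives injectivity.

\emph{Small $\mu$.} As $\mu\downarrow0$ we have $b\sim\mu/\sqrt\pi$. From $s^2=\rho-b\,\E(g-b)_+$ we get $\lambda\sim(\chi-1)/2\sim\mu/(\sqrt2\pi)$. Taylor's formula at $1$ gives
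\[
(\chi-1)(1-q)=\int_q^1(r-q)\kappa''(r)\,dr .
\]
By (\ref{eq:kappa}), $\kappa''$ stays bounded below on $[0,1)$, so $q\to1$. The integral is then asymptotic to $\frac{4}{3\sqrt2\pi}(1-q)^{3/2}$, whence $1-q\sim9\pi^2\lambda^2/2$. Finally, $-\log\Phi(-y)=y_+^2/2+O(1+|y|)$ gives $(1-q)G(q)\to\frac12\E g_+^2=\frac14$. Therefore $\Gamma\sim18\pi^2\lambda^3\sim9\mu^3/(\sqrt2\pi)$.
\end{proof}

\subsection{Small shifts and narrow layers}

The last result shows that Theorem \ref{thm:all} needs a lower bound on $\mu$, and that Theorem \ref{thm:wide} needs an assumption on the hidden widths.

\begin{theorem}\label{thm:small}
There are absolute constants $\mu_2>0$ and $\bar\alpha$ such that, for $0<\mu\le\mu_2$ and $\alpha\ge\bar\alpha$, the constant sequence $(\alpha,\alpha,\dots)$ is admissible.
\end{theorem}

\begin{proof}
We use Gordon's min-max inequality \cite{Go} (see also \cite{TOH}), applied to $\min_{u,z}\max_{\|y\|=1}y^T(Wu-z)$. For a set $\cK$ of unit vectors, a set $\cD\subset\R^m$, and independent standard normal vectors $\g,\h'$, it states that
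\begin{equation}\label{eq:gordon}
\PP\Big(\inf_{u\in\cK}\dist(Wu,\cD)<r\Big)\le2\,\PP\Big(\dist(\g,\cD)-\sup_{u\in\cK}u^T\h'\le r\Big).
\end{equation}
Let $\alpha\ge4$ and $m=\lceil\alpha n\rceil$. Put $\cK_i=\{U_i(x):F_i(x)\ne0\}$ and $M_i=m^{-1/2}\sup_{u\in\cK_i}u^T\h$, where $\h$ is an independent standard normal vector. Whp $M_0\le0.51$. For $i\ge1$, nonnegativity gives $M_i\le\|\h_+\|/\sqrt m\le0.71$ whp. We first improve this to
\begin{equation}\label{eq:M}
M_i\le2^{-1/2}-\epsilon\quad\text{whp},
\end{equation}
for a small absolute constant $\epsilon>0$.

Write $\hat z=z_+/\|z_+\|$, and let $\cD=\{z:z_+\ne0,\ \hat z^T\h\ge(2^{-1/2}-\epsilon)\sqrt m\}$. Whp the following estimates hold for all $z\in\cD$. Since $\|\h_+\|^2=(1/2+o(1))m$, we have $\|\hat z-\hat\h\|\le2\sqrt\epsilon$, and so $(\hat z^T\g)^2\le5\epsilon m$. The set $J=\{j:\h_j>0,\ z_j\le0\}$ has $\sum_J\h_j^2\le3\epsilon m$. Splitting at $\h_j=\epsilon^{1/3}$ gives $|J|\le4\epsilon^{1/3}m$. As $\|\g\|_4^4\le4m$, it follows that $\sum_J\g_j^2\le4\epsilon^{1/6}m$. Consequently
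\begin{align*}
\|z-\g\|^2&\ge\|z_+\|^2-2z_+^T\g+\|\g_+\|^2+\sum_{j:\,z_j>0}(-\g_j)_+^2\\
&\ge-(\hat z^T\g)^2+\|\g_+\|^2+\sum_{j:\,\h_j>0}(-\g_j)_+^2-\sum_{j\in J}\g_j^2
\ \ge\ \big(\tfrac34-5\epsilon-4\epsilon^{1/6}-o(1)\big)m .
\end{align*}
Fix $\epsilon$ so small that this gives $\dist(\g,\cD)>0.85\sqrt m$. Apply (\ref{eq:gordon}) conditionally on $\h$ and $\cK_{i-1}$. Whp $\dist(W^{(i)}u,\cD)\ge0.14\sqrt m$ for all $u\in\cK_{i-1}$. Since $\|A^{(i)}u-W^{(i)}u\|\le\mu\sqrt m$, no $A^{(i)}u$ lies in $\cD$ when $\mu<0.14$. This proves (\ref{eq:M}).

Now let $\cD'$ be the set of vectors with at most $\eta m$ positive coordinates. Whp $\dist(\g,\cD')^2\ge\|\g_+\|^2-2\sqrt\eta\,m$. For a small absolute $\eta$ this gives $\dist(\g,\cD')>(2^{-1/2}-\epsilon/2)\sqrt m$. By (\ref{eq:gordon}) and (\ref{eq:M}), whp $\dist(W^{(i+1)}u,\cD')\ge\epsilon\sqrt m/2$ for all $u\in\cK_i$. If $\mu\le\mu_2=\epsilon/3$, then no $A^{(i+1)}u$ lies in $\cD'$. By induction, every $x\ne0$ has more than $\eta m$ active neurons in every layer. Take $\bar\alpha=\max(4,2/\eta)$ and apply Lemma \ref{lem:crit}.
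\end{proof}

For $0<\mu\le\mu_2$, a large constant $C$ and large $l$, the $l$-layer architecture $(\bar\alpha,\dots,\bar\alpha,\bar\alpha)$ is thus injective whp. The wider architecture $(Cl,\dots,Cl,\bar\alpha)$ is whp non-injective by Theorem \ref{thm:wide}, although its first $l-1$ layers are injective by Theorem \ref{thm:linear}.

\section{Conclusion}

Expansion saturation is not a general property of ReLU networks with iid Gaussian weights. A mean of order $m^{-1/2}$ can force every injective architecture to grow linearly with the depth. With wide hidden layers, every negative mean of this order does so, and for $\mu<\mu_1$ the slope is exactly $\lambda/G(q)$. These results do not contradict the numerical bounds of \cite{St}, which concern $\mu=0$. They show that an extension of saturation to other weight statistics must control the mean at the scale $m^{-1/2}$.

We have not optimized the constants. The proofs give a very large $\mu_0$ and a very small $\mu_2$, and we do not know whether a single critical value separates bounded from linear growth for the best architecture. The exact slope for the best architecture remains open, as does the slope for wide layers when $\mu\ge\mu_1$.

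\end{document}
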